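\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Effective smoothness and the dimension-independent convergence rate of median digital nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce an effective smoothness $\kappa$ that extends the ratio of smoothness to dimension to unboundedly many variables. Consider the integrands with $\|\partial^\nu f\|_{L^2}\le M_{|\nu|}\gamma^\nu$, where $M$ is log-convex and the weights $\gamma_j$ decay regularly, with index above $1/2$. We prove that some randomized algorithm improves on the Monte Carlo exponent $1/2$ uniformly in the dimension if and only if $\kappa>0$, and that the median of completely random digital nets then does so. For rapidly decaying weights the optimal exponent is exactly $1/2+\kappa$, and the median attains it. For weights $j^{-p}$ with $p>1$, we find the exact exponent of this median on individual integrands $\phi\circ g$. Here $g$ is analytic and nondegenerate, $\phi$ is bounded, and the effective smoothness is finite and determined in the open cube. The exponent is given by an explicit integral, and it exceeds $1/2$ only if $\phi$ has Gevrey regularity of order $p$.
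\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) rules are used because they can converge faster than the Monte Carlo (MC) rate $n^{-1/2}$. In a fixed dimension $s$ the possible gain is classical: for integrands with $k$ derivatives, the best randomized algorithm has error of order $n^{-1/2-k/s}$ \cite{bakh}. The ratio $k/s$ says nothing when both $k$ and $s$ are infinite, as is common for parametric differential equations. The decreasing importance of the variables then competes with the growth of the derivatives.

The median of independently randomized digital net estimators is a natural method for such problems, because it needs no information about the integrand \cite{panowen,gsm,panauto}. Pan \cite{pan} proved dimension-independent rates for it under decay conditions on the ANOVA components. Further sufficient conditions are known for Hankel random nets \cite{glt}, coarsely scrambled Sobol' sequences \cite{yzp} and random lattices \cite{gk}.

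In \cite[Section 7]{pan}, Pan asks for an analysis that uses a whole range of smoothness parameters at once, and for an effective smoothness that combines dimensionality with classical smoothness. We propose such a quantity and support it with upper and lower bounds. If derivatives of order $l$ have size $M_l$ and variable $j$ has weight $\gamma_j$, we set
\begin{equation}\label{eq:kappa}
\kappa=\liminf_{t\to\infty}\frac{\sup_{l\ge0}\log(t^l/M_l)}{\sum_j\log^+(t\gamma_j)}.
\end{equation}
The numerator measures how small the integrand is at frequency $t$. The denominator measures how many digits of the input matter at that frequency. In the classical case they equal $k\log t$ and $s\log t$. Our results, stated informally, are as follows.

\begin{theorem}\label{thm:intro}
Consider the class $\|\partial^\nu f\|_{L^2}\le M_{|\nu|}\gamma^\nu$ in all dimensions, with $M$ log-convex and weights of decay index above $1/2$ (Assumption~\ref{as:class}). Let the nets follow the completely random design.
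\begin{enumerate}
\item If $\kappa=0$, no randomized algorithm, adaptive or not, has a convergence exponent above $1/2$ on the class. If $\kappa>0$, the median has one.
\item If the decay index is infinite, as for $\gamma_j=\exp(-aj^\beta)$, the optimal exponent is $1/2+\kappa$, and the median attains it.
\item Let $\gamma_j=j^{-p}$ with $p>1$, and let $f=\phi\circ g$ be a single integrand with $\phi$ bounded and $g$ analytic and nondegenerate (Assumption~\ref{as:g}). Suppose that the local version of \eqref{eq:kappa} has the same finite infimum $\kappa_f$ over the open and the closed cube. Then the exponent of the median on $f$ is exactly $1/q$, where $q\in(1/p,2]$ solves
\[
\frac{1}{pq\,(4^{1/p}-2^{1/p})}\int_0^\infty\log\big(|\cos z^{-p}|^q+|\sin z^{-p}|^q\big)\rd z=\kappa_f .
\]
\end{enumerate}
\end{theorem}

For weights $j^{-p}$ and $M_l=(l!)^\sigma$, the first part places a sharp threshold at Gevrey order $\sigma=p$. Restrictions of this kind appear as sufficient conditions in QMC theory for parametric equations \cite{cl,guth}. We show that no algorithm can cross the threshold on the basis of the derivative bounds alone. The third part locates the same threshold on individual integrands and describes the transition. In particular, the median can remain at the MC exponent on a $C^\infty$ integrand with weights $j^{-p}$, however large $p$ is.

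Several earlier results are related. Creutzig et al.\ \cite{cdmr} showed that Lipschitz functionals of Brownian motion allow only logarithmic gains over MC. Sharp results for weighted tensor product spaces such as \cite{dg} charge an evaluation according to its active variables, whereas here every evaluation has unit cost. Our minimax lower bound uses the rank inequality behind the Schur product technique of \cite{vyb,hknv}. Gevrey classes also arise in the theorem of Marcinkiewicz and its converse \cite{marc,rs}, which identify the functions that operate on \emph{all} Fourier series with coefficients in $\ell^q$, $q<1$. We borrow their approach of estimating $e^{\ii tg}$, but for one fixed $g$ and with the exact constant in the exponent. The idea of showing that the dominant Walsh terms of the error have independent signs comes from \cite{panci}.

Section~\ref{sec:back} reviews digital nets, and Section~\ref{sec:eff} defines the function classes and their effective smoothness. Section~\ref{sec:class} proves the first two parts of Theorem~\ref{thm:intro} and extends the second to the random linear scrambling for weights $\exp(-aj^\beta)$. Section~\ref{sec:single} proves the third part. Section~\ref{sec:disc} discusses what remains open, and the appendices contain the longer proofs.

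\section{Background and notation}\label{sec:back}

We work on $\Omega=[0,1]^\N$ with the product topology and product Lebesgue measure. A function of $s$ variables is regarded as a function on $\Omega$, and $\mu=\int_\Omega f$. For a finitely supported multi-index $\nu$ we write $|\nu|=\sum_j\nu_j$ and $\gamma^\nu=\prod_j\gamma_j^{\nu_j}$. Logarithms are natural and $\log^+=\max(\log,0)$. Constants $c$ and $C$ may change from line to line.

\subsection{Digital nets and Walsh functions}

A \emph{digit} is a pair $d=(j,\ell)\in\N^2$, and $x_d$ is the $\ell$-th binary digit of $x_j$. For a finite set $v$ of digits, let $\wal_v(x)=\prod_{d\in v}(-1)^{x_d}$ and $\hat f(v)=\int_\Omega f\,\wal_v$. These functions form an orthonormal basis of $L^2(\Omega)$. The sets $v$ form a vector space over $\mathbb F_2$ under symmetric difference.

Let $n=2^m$. The points $x_0,\dots,x_{n-1}$ of a randomized digital net have digit vectors $\vec x_{ij}=C_j\vec i+\vec D_j \bmod 2$. Here $\vec i\in\{0,1\}^m$ lists the digits of $i$, the matrices $C_j\in\{0,1\}^{\N\times m}$ are random, and the entries of the shifts $\vec D_j$ are fair bits, independent of each other and of the matrices. In the \textbf{completely random design} (CRD), all entries of the $C_j$ are independent fair bits too. We use the CRD unless stated otherwise.

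The estimator $\hat\mu=n^{-1}\sum_if(x_i)$ has error
\begin{equation}\label{eq:err}
X(f)=\hat\mu-\mu=\sum_{v\ne\emptyset}Z(v)S(v)\hat f(v),
\end{equation}
where $S(v)=\wal_v(D)$, and $Z(v)$ indicates that the rows of the $C_j$ indexed by $v$ sum to zero \cite{panauto}. This is immediate for Walsh polynomials. It extends to $f\in L^2$ in the mean square sense because each point is uniform. Under the CRD, linearly independent sets $v$ have independent $Z(v)$ with mean $1/n$. Their $S(v)$ are independent uniform signs, independent of the matrices.

\subsection{Probabilistic error guarantee of the median}

Let $\hat\mu^{(r)}$ be the median of $2r-1$ independent copies of $\hat\mu$. The following is a form of \cite[Lemma 2]{pan}. Both sums omit $v=\emptyset$.

\begin{lemma}\label{lem:median}
Let $f\in L^2$ and $\sum_{v\in K}\Pr(Z(v)=1)\le1/16$. For any law of the matrices and every $r\in\N$,
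\[
\Pr\Big(|\hat\mu^{(r)}-\mu|^2>16\sum_{v\notin K}\Pr(Z(v)=1)\hat f(v)^2\Big)\le2^{-r}.
\]
\end{lemma}
\begin{proof}
The terms of \eqref{eq:err} in $K$ all vanish with probability at least $15/16$. Chebyshev's inequality for the others shows that one copy fails with probability at most $1/8$. The median fails with probability at most $\binom{2r-1}{r}8^{-r}\le2^{-r}$.
\end{proof}

\subsection{Walsh coefficients and derivatives}

We use dyadic differences, as in \cite{yoshiki}. Let $\Delta_df(x)=(f(x)-f(x'))/2$, where $x'$ is $x$ with digit $d$ flipped, and let $\Delta_u=\prod_{d\in u}\Delta_d$. Then $\Delta_uf=\sum_{v\supseteq u}\hat f(v)\wal_v$. Let $\nu_j$ count the digits of $u$ in coordinate $j$. For smooth $f$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:diff}
\Delta_uf(x)=(-1)^{|u|}\wal_u(x)\Big(\prod_{(j,\ell)\in u}2^{-\ell-1}\Big)\E\,\partial^\nu f(\xi),
\end{equation}
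where $\xi$ is obtained from $x$ by replacing each digit in $u$ with an independent uniform number in $[0,1]$.

\begin{lemma}\label{lem:diff}
For $f\in C^\infty([0,1]^s)$,
$\;\sum_{v\supseteq u}\hat f(v)^2\le\|\partial^\nu f\|_{L^2}^2\prod_{(j,\ell)\in u}4^{-\ell}$.
\end{lemma}
\begin{proof}
Let $x$ be uniform, and let $\ell$ be the first position of $u$ in coordinate $j$. Given the first $\ell-1$ digits of $x_j$, the variable $\xi_j$ lies in the corresponding interval of length $2^{1-\ell}$ and has density at most $2^\ell$. Its unconditional density is thus at most $2$, and that of $\xi$ is at most $2^{|u|}$. Square \eqref{eq:diff} and apply Jensen's inequality.
\end{proof}

\section{Effective smoothness}\label{sec:eff}

Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ tend to zero, with $\gamma_1>0$. Define
\[
s(t)=\#\{j: t\gamma_j>1\},\qquad H(t)=\sum_j\log^+(t\gamma_j)=\int_0^ts(u)\frac{\mathrm du}u .
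\]
For $z>0$, let $T(z)$ be the solution of $H(t)=z$. The \textbf{decay index} of the weights is $p_\gamma=\liminf_{t\to\infty}H(t)/s(t)$. Since $tH'(t)=s(t)$ almost everywhere, for $0<p<p_\gamma$ and all large $t$ we have
\begin{equation}\label{eq:double}
s(t)\le H(t)/p\qquad\text{and}\qquad H(yt)\le y^{1/p}H(t)\quad(y\ge1).
\end{equation}

\begin{assumption}\label{as:class}
The weights satisfy $p_\gamma>1/2$. The sequence $M_0=1,M_1,M_2,\dots$ takes values in $(0,\infty]$, and $l\mapsto\log M_l$ is convex.
\end{assumption}

Let $\cF$ consist of all $f\in C^\infty([0,1]^s)$, for all $s$ with $\gamma_s>0$, such that
\[
\|\partial^\nu f\|_{L^2}\le M_{|\nu|}\gamma^\nu\qquad\text{for all }\nu\in\N_0^s .
\]
With $\cE(t)=\inf_lM_lt^{-l}$, the \textbf{effective smoothness} \eqref{eq:kappa} of $\cF$ is
\[
\kappa=\liminf_{t\to\infty}\frac{\log(1/\cE(t))}{H(t)}\in[0,\infty].
\]
Three examples are useful.
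\begin{itemize}
\item \emph{Finite smoothness $k$} means $M_l=1$ for $l\le k$ and $M_l=\infty$ otherwise, so $\cE(t)=t^{-k}$ for $t\ge1$. If exactly $s$ weights are positive, then $p_\gamma=\infty$ and $\kappa=k/s$.
\item If $\gamma_j=\exp(-aj^\beta)$ with $a,\beta>0$, then $H(t)\asymp(\log t)^{1+1/\beta}$ and $p_\gamma=\infty$. For $\beta=1$ and $M_l=\exp(bl^2/2)$ we get $\kappa=a/b$.
\item If $\gamma_j=j^{-p}$, then $H(t)\sim pt^{1/p}$ and $p_\gamma=p$. \emph{Gevrey order $\sigma$} means $M_l=R^l(l!)^\sigma$, so $\log(1/\cE(t))\sim\sigma(t/R)^{1/\sigma}$. Thus $\kappa$ is $\infty$, $R^{-1/p}$ or $0$ according as $\sigma<p$, $\sigma=p$ or $\sigma>p$.
\end{itemize}

Let $e_\opt(n)$ be the infimum of those $\varepsilon$ for which some measurable randomized algorithm, using at most $n$ adaptively chosen function values, has error at most $\varepsilon$ with probability at least $1/2$ on every $f\in\cF$. For $n=2^m$, let $e_\med(n)$ be the infimum of those $\varepsilon$ for which
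\[
\Pr(|\hat\mu^{(r)}-\mu|>\varepsilon)\le2^{-r}\qquad\text{for all }f\in\cF,\ r\in\N .
\]
Taking $r=1$ shows $e_\opt\le e_\med$. The exponents $\rho_\opt$ and $\rho_\med$ are the lower limits of $\log(1/e(n))/\log n$ along $n=2^m$, for $e=e_\opt$ and $e=e_\med$. They are dimension-independent because $\cF$ contains all admissible dimensions.

\section{Optimal rates on smoothness classes}\label{sec:class}

For a digit $d=(j,\ell)$ with $\gamma_j>0$, put $b_d=\gamma_j2^{-\ell}$. The first lemma shows that the Walsh spectrum of $\cF$ is concentrated on a set whose size is governed by $e^{H(t)}$.

\begin{lemma}\label{lem:sparse}
Under Assumption~\ref{as:class}, let $1/2<p<p_\gamma$ and $1/p<q<2$, and put
\[
A=2^{1/p}+\frac{q(2+3q)}{(2-q)(1-2^{-q})(pq-1)},\qquad B=\frac{2q}{2-q}.
\]
Let $t\ge t_0(\gamma,p)$ and $\cE(t)<\varepsilon<1$. There is a set $K$ with
\[
\log|K|\le AH(t)+B\log(1/\varepsilon)\qquad\text{and}\qquad\sup_{f\in\cF}\sum_{v\notin K}\hat f(v)^2\le2\varepsilon^2 .
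\]
Moreover, $\sum_{d\in v}\log^+(1/(2tb_d))\le C_{p,q}\,(H(t)+\log(1/\varepsilon))$ for all $v\in K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

The next lemma shows that no algorithm can resolve frequency $t$ with fewer than about $e^{H(t/2\pi)}$ points.

\begin{lemma}\label{lem:lower}
If $H(t/2\pi)\ge\log(2n)$, then $e_\opt(n)\ge\cE(t)/(20\sqrt n)$.
\end{lemma}
\begin{proof}
Assume $\cE(t)>0$. The product of $\lceil t\gamma_j/2\pi\rceil$ over the positive weights is at least $2n$. Starting from ones and raising one factor at a time, we find integers $1\le N_j\le\lceil t\gamma_j/2\pi\rceil$ whose product $N$ lies in $[2n,4n]$. Let $P_x$ be the orthogonal projection of $\mathbb C^N$ onto the vector $(e^{2\pi\ii h\cdot x})_{0\le h_j<N_j}$. Then $\int P_x\rd x=I/N$.

Let $F$ be the real centered Gaussian process with covariance $\operatorname{tr}(P_xP_y)$. It is a trigonometric polynomial of degree at most $N_j-1\le t\gamma_j/2\pi$ in $x_j$. Hence $\|\partial^\nu F\|_{L^2}\le t^{|\nu|}\gamma^\nu\|F\|_{L^2}$. Since $\E\|F\|_{L^2}^2=1$, the function $f=\cE(t)F/\sqrt2$ lies in $\cF$ with probability at least $1/2$.

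For any nodes $x_1,\dots,x_n$ and real $w_i$, the matrix $\sum_iw_iP_{x_i}$ has rank at most $n$. Therefore
\[
\E\Big(\int F-\sum_iw_iF(x_i)\Big)^2=\Big\|\frac IN-\sum_iw_iP_{x_i}\Big\|_{\mathrm{HS}}^2\ge\frac{N-n}{N^2}\ge\frac1{8n}.
\]
Fix the internal randomness of an algorithm and run it on $f$. Condition on its observations one at a time. The conditional law of $\int F$ is Gaussian, with the same variance as if the realized nodes had been fixed in advance \cite[Chapter 6]{tww}. This variance is at least $1/(8n)$. Any estimate of $\int F$ therefore has error at most $1/(14\sqrt n)$ with probability less than $1/6$.

Now average over the internal randomness and condition on $f\in\cF$. We obtain an $f\in\cF$ on which the algorithm has error at most $\cE(t)/(14\sqrt{2n})$ with probability less than $1/3$. Finally, $14\sqrt2<20$.
\end{proof}

\begin{theorem}\label{thm:class}
Under Assumption~\ref{as:class}, there are $c,C>0$, depending only on the weights, such that for $n=2^m\ge C$,
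\begin{equation}\label{eq:twosided}
\frac{c\,\cE(T(C\log n))}{\sqrt n}\le e_\opt(n)\le e_\med(n)\le\frac{C\max\{\cE(T(c\log n)),\,n^{-c}\}}{\sqrt n}.
\end{equation}
The exponents satisfy
\begin{equation}\label{eq:exps}
\tfrac12+c\min(\kappa,1)\le\rho_\med\le\rho_\opt\le\tfrac12+(2\pi)^{1/p_\gamma}\kappa .
\end{equation}
If $p_\gamma=\infty$, then $\rho_\med=\rho_\opt=\frac12+\kappa$. If $\kappa=\infty$, then $\rho_\med\ge p_\gamma$.
\end{theorem}
\begin{proof}
Fix $p$ and $q$ as in Lemma~\ref{lem:sparse}. The lower bound in \eqref{eq:twosided} follows from Lemma~\ref{lem:lower} and \eqref{eq:double}. For large $t$, Lemmas~\ref{lem:median} and \ref{lem:sparse} give
\begin{equation}\label{eq:master}
e_\med(n)\le6\varepsilon n^{-1/2}\quad\text{if }\varepsilon>\cE(t)\text{ and }AH(t)+B\log(1/\varepsilon)\le\log(n/16).
\end{equation}
For $\varepsilon\ge1$ this follows by taking $K=\emptyset$. The choice $t=T(c\log n)$ and $\varepsilon=2\max\{\cE(t),n^{-c}\}$, with $c(A+B)\le1/2$, proves the upper bound in \eqref{eq:twosided}. That bound implies the first inequality in \eqref{eq:exps}.

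For the last inequality, let $\kappa<\infty$ and let $t\to\infty$ along a sequence with $\cE(t)=e^{-(\kappa+o(1))H(t)}$. Let $n$ be the largest power of two with $2n\le e^{H(t/2\pi)}$. By \eqref{eq:double}, $H(t)\le(2\pi)^{1/p}\log(4n)$. Lemma~\ref{lem:lower} gives $\rho_\opt\le1/2+(2\pi)^{1/p}\kappa$, and we let $p\uparrow p_\gamma$.

Finally, let $0<\kappa'<\kappa$. Apply \eqref{eq:master} with $H(t)=\log(n/16)/(A+B\kappa')$ and $\varepsilon=e^{-\kappa'H(t)}$. This gives
\[
\rho_\med\ge\frac12+\frac{\kappa'}{A+B\kappa'} .
\]
If $p_\gamma=\infty$, let $p\to\infty$, so that $A\to1$. Then let $q\to0$, so that $B\to0$, and let $\kappa'\uparrow\kappa$. The case $\kappa=0$ is covered by \eqref{eq:exps}. If $\kappa=\infty$, letting $\kappa'\to\infty$ gives $\rho_\med\ge1/2+1/B=1/q$, and $1/q$ can approach $p_\gamma$.
\end{proof}

For polynomial weights $T(z)\sim(z/p)^p$, and Theorem~\ref{thm:class} takes the following form.

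\begin{corollary}\label{cor:poly}
Let $\gamma_j=j^{-p}$ with $p>1/2$. For finite smoothness $k$, both $e_\opt(n)$ and $e_\med(n)$ have exact order $n^{-1/2}(\log n)^{-pk}$. For Gevrey order $\sigma>p$, both are $n^{-1/2}\exp(-\Theta((\log n)^{p/\sigma}))$. For $\sigma=p$ we have $1/2<\rho_\med\le\rho_\opt<\infty$, and for $\sigma<p$ we have $\rho_\med\ge p$.
\end{corollary}

\begin{remark}
The statements about exponents also hold if $\cF$ is defined with the supremum norm, as is usual for parametric equations. That class is smaller, so the upper bounds persist. In Lemma~\ref{lem:lower}, $F$ depends on $J\le\log_2(4n)$ variables and has degree below $4n$ in each. By Bernstein's inequality, $\|F\|_\infty$ is at most twice the maximum of $|F|$ over a grid of $(CJn)^J$ points. Hence $\E\|F\|_\infty=O(\log n)$, and the lower bound loses only a factor $O(\log n)$.
\end{remark}

For stretched exponential weights, ordinary first-order nets also attain the optimal exponent. Raising the order of the net therefore cannot improve it.

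\begin{corollary}\label{cor:rls}
Let $\gamma_j=\exp(-aj^\beta)$ with $a,\beta>0$, let $M$ be as in Assumption~\ref{as:class}, and let $\kappa>0$. Then $\rho_\med=1/2+\kappa$ also holds for Sobol' or base-2 Niederreiter nets with the random linear scrambling of \cite{mat}.
\end{corollary}
\begin{proof}
For these nets $\Pr(Z(v)=1)\le n^{-1}\prod_j(j+1)^{C}$, where the product is over the coordinates that occur in $v\neq\emptyset$ and $C$ is absolute. This follows from \cite[Lemma 2.17]{gsm} and the bounds on $t$-values recalled in \cite[Section 5]{pan}.

Fix $0<\kappa'<\kappa$. Let $K'$ be the set from Lemma~\ref{lem:sparse} with $\varepsilon=n^{-\kappa'-1/2}=e^{-\kappa'H(t)}$. For $v\in K'$ we have $\sum_{d\in v}\log^+(1/(2tb_d))=O(\log n)$. Each coordinate of $v$ with $\gamma_j\le(2t)^{-2}$ contributes at least $aj^\beta/2$ to this sum. Such $j$ tend to infinity with $n$, so the sum of their $\log(j+1)$ is $o(\log n)$. The other coordinates satisfy $j=O((\log n)^{1/(1+\beta)})$, so the same holds for them. Thus $\Pr(Z(v)=1)\le n^{-1+o(1)}$ uniformly over nonempty $v\in K'$.

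For $0<\eta<1$, Lemma~\ref{lem:sparse} also gives a set $K$ with $|K|\le n^{1-\eta}$ and $\varepsilon=n^{-(1-\eta)\kappa'/(A+B\kappa')}$. Lemma~\ref{lem:median}, applied to $K\cap K'$, bounds the squared error by $n^{-1+o(1)}\varepsilon^2+32n^{-1-2\kappa'}$. Take the limits in the proof of Theorem~\ref{thm:class} and let $\eta\to0$. The reverse inequality is $\rho_\med\le\rho_\opt$.
\end{proof}

\section{Exact rates for composite integrands}\label{sec:single}

We now turn to the integrand-specific criterion of \cite{pan}. For $f\in L^2(\Omega)$, let $\rho(f)$ be the supremum of those $\rho$ for which some $C$ satisfies
\[
\Pr(|\hat\mu^{(r)}-\mu|>Cn^{-\rho})\le2^{-r}\qquad\text{for all }m,r\in\N
\]
under the CRD. Fix $p>1$ and $\gamma_j=j^{-p}$. We study $f=\phi\circ g$, where $\phi:\R\to\R$ is a bounded Borel function.

\begin{assumption}\label{as:g}
The function $g:\Omega\to\R$ and all its partial derivatives are continuous, and
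\begin{equation}\label{eq:G1}
|\partial^\nu g(x)|\le C^{|\nu|+1}|\nu|!\,\gamma^\nu\qquad\text{for all }\nu\text{ and }x .
\end{equation}
Moreover, for every $x\in\Omega$,
\begin{equation}\label{eq:G2}
\lambda(x)=\lim_{j\to\infty}j^p|\partial_jg(x)|\quad\text{exists and is positive.}
\end{equation}
\end{assumption}

One example is $g(x)=\sum_jj^{-p}x_j$. Another is $g(x)=\int_0^1a(x,z)^{-1}\rd z$ with $a=1+\sum_jj^{-p}x_j\sin^2(j\pi z)$, the output of a one-dimensional diffusion problem. There $\lambda=\frac12\int_0^1a^{-2}\rd z$ by the Riemann--Lebesgue lemma.

By \eqref{eq:G1} the functions $j^p\partial_jg$ are equicontinuous. So $\lambda$ is continuous and the limit in \eqref{eq:G2} is uniform. At every point some $\partial_jg$ is nonzero, so the law of $g$ is absolutely continuous, and changing $\phi$ on a null set changes $f$ only on a null set.

Let $\tau(y)$ be the supremum of those $\tau>0$ for which $\phi$ agrees almost everywhere near $y$ with a smooth function satisfying
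\begin{equation}\label{eq:gev}
|\phi^{(l)}|\le C(p/\tau)^{pl}(l!)^p\qquad\text{for some }C\text{ and all }l\ge0 .
\end{equation}
Set $\tau(y)=0$ if there is none, that is, if $\phi$ is not of Gevrey order $p$ near $y$. Inserting the bounds \eqref{eq:gev} and the weights $|\partial_jg(x)|$ into \eqref{eq:kappa} gives the \textbf{local effective smoothness}
\[
\kappa(x)=\frac{\tau(g(x))}{p\,\lambda(x)^{1/p}},\qquad\kappa_f=\inf_{x\in\Omega}\kappa(x),\qquad\kappa_f^\circ=\inf_{x\in(0,1)^\N}\kappa(x).
\]

We measure Walsh spectra in the following way. For $0<\theta\le2$ and $k\in\N\cup\{\infty\}$, let
\[
[f]_{\theta,k}=\sup_{V\text{ finite}}\Big\|\sum_{v\in V}|\hat f(v)|^\theta\wal_v\Big\|_{L^{2k}}^{1/\theta},\qquad[f]_\theta=[f]_{\theta,\infty}=\|\hat f\|_{\ell^\theta}.
\]
The case $k=\infty$ controls the rate. Finite $k$ is used to rule out linear relations among the large coefficients. Expanding the $2k$-th power shows that $[f]_{\theta,k}$ is increasing in each $|\hat f(v)|$. It is unchanged when $f$ is multiplied by a Walsh function, and it is multiplicative for functions of disjoint sets of digits. With $\vartheta=\min(\theta,1)$,
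\begin{equation}\label{eq:norm}
\Big[\sum_af_a\Big]_{\theta,k}^\vartheta\le\sum_a[f_a]_{\theta,k}^\vartheta,\qquad[fh]_{\theta,k}\le[f]_{\theta,k}[h]_\vartheta .
\end{equation}
The first inequality follows from the subadditivity of $y^\theta$ if $\theta\le1$, and from its convexity if $\theta\ge1$. The second follows from the first by expanding $h$.

For any single digit $d$, put
\begin{gather*}
F_{\theta,k}(y)=\log\,[\cos y+\ii\sin y\,\wal_{\{d\}}]_{\theta,k},\\
\Lambda_k(\theta)=\frac{1}{p(4^{1/p}-2^{1/p})}\int_0^\infty F_{\theta,k}(z^{-p})\rd z .
\end{gather*}
The function $F_{\theta,k}$ is even and continuous, and $|F_{\theta,k}(y)|\le C\min(1,|y|)^\theta$. Hence $\Lambda_k$ is finite and continuous on $(1/p,2]$. The function $\Lambda=\Lambda_\infty$ is the one in Theorem~\ref{thm:intro}. It decreases strictly from $\Lambda(1/p)=\infty$ to $\Lambda(2)=0$.

For $|t|\ge3$, let $I_t$ be the set of digits with $b_d\ge|t|^{-1}\log|t|$. Fixing the digits in $I_t$ and taking the closure gives a box, which we call a \emph{$t$-cell}. At most $Cy^{-1/p}$ digits have $b_d\ge y$, so there are $\exp(o(|t|^{1/p}))$ cells. The next lemma shows that, on each cell, $e^{\ii tg}$ has the spectral size of a plane wave.

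\begin{lemma}\label{lem:osc}
Let $G$ be real, have continuous derivatives and satisfy \eqref{eq:G1}. Let $1/p<\theta\le2$. Then $[G]_\vartheta$ and $[e^{\ii tG}]_\vartheta$ are finite for all $t\in\R$. As $|t|\to\infty$, the following hold uniformly over $t$-cells $Q$ and $x\in Q$.
\begin{enumerate}
\item[(a)] Fix $j_0$ and $\eta>0$. If $|\partial_jG|\le\eta j^{-p}$ on $Q$ for all $j>j_0$, then
\[
\log[\one_Qe^{\ii tG}]_{\theta,k}\le(C_{p,\theta,k}\,\eta^{1/p}+o(1))|t|^{1/p}.
\]
\item[(b)] If $G$ satisfies \eqref{eq:G2}, then
\[
\log[\one_Qe^{\ii tG}]_{\theta,k}=(p\lambda(x)^{1/p}\Lambda_k(\theta)+o(1))|t|^{1/p}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

This leads to matching conditions for summability of the Walsh coefficients.

\begin{lemma}\label{lem:sum}
Let $f=\phi\circ g$ under Assumption~\ref{as:g}, and let $1/p<\theta<2$.
\begin{enumerate}
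\item[(a)] If $\kappa_f>\max(\Lambda_k(\theta),0)$, then $[f]_{\theta,k}<\infty$.
\item[(b)] If $[f]_\theta<\infty$, then $\kappa_f^\circ\ge\Lambda(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

A variance bound cannot give a lower bound for a median, since the variance may come from rare outliers. We need to show that large errors are likely.

\begin{lemma}\label{lem:anti}
Let $f$ be real and bounded, let $q=\inf\{\theta:[f]_\theta<\infty\}$ be positive, and let $\rho>1/q$. Put $P=\limsup_{m\to\infty}\Pr(|X(f)|>n^{-\rho})$.
\begin{enumerate}
\item[(a)] If $q=2$, then $P\ge1/3$.
\item[(b)] If $q<2$ and $[f]_{\theta,k}<\infty$ for some integer $k\ge2$ and some $\theta<q(1-\frac1{2k})$, then $P=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:anti}.
\end{proof}

\begin{theorem}\label{thm:single}
Let $p>1$, let $g$ satisfy Assumption~\ref{as:g}, let $\phi$ be bounded and Borel, and let $f=\phi\circ g$. Let $q\in[1/p,2]$ solve $\Lambda(q)=\kappa_f$. Then $\rho(f)\ge1/q$. If $\kappa_f=\kappa_f^\circ<\infty$, then
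\[
\rho(f)=1/q .
\]
In that case, for every $\rho>1/q$ and $r\in\N$, the upper limit of $\Pr(|\hat\mu^{(r)}-\mu|>n^{-\rho})$ as $m\to\infty$ equals $1$ if $\kappa_f>0$, and is at least $(5/9)^r/(4r)$ if $\kappa_f=0$.
\end{theorem}
\begin{proof}
We have $[f]_2<\infty$, and Lemma~\ref{lem:sum}(a) gives $[f]_\theta<\infty$ for $q<\theta<2$. For any such $\theta$, or $\theta=2$, let $K$ index the $\lfloor n/16\rfloor$ largest coefficients. Stechkin's inequality gives $\sum_{v\notin K}\hat f(v)^2\le[f]_\theta^2(n/16)^{1-2/\theta}$. By Lemma~\ref{lem:median},
\begin{equation}\label{eq:stech}
\Pr\big(|\hat\mu^{(r)}-\mu|>[f]_\theta(16/n)^{1/\theta}\big)\le2^{-r}.
\end{equation}
Hence $\rho(f)\ge1/q$.

Now assume $\kappa_f=\kappa_f^\circ<\infty$, so $q>1/p$. By Lemma~\ref{lem:sum}(b), $q=\inf\{\theta:[f]_\theta<\infty\}$.

If $\kappa_f=0$, then $q=2$. By Lemma~\ref{lem:anti}(a), one of the events $\pm X(f)>n^{-\rho}$ has upper limit of probability at least $1/6$. The median is in error when this event occurs for $r$ of the copies. So the upper limit in the theorem is at least
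\[
\binom{2r-1}{r}\Big(\frac16\Big)^r\Big(\frac56\Big)^{r-1}\ge\frac{(5/9)^r}{4r}.
\]
This exceeds $2^{-r}$ for large $r$, and $\rho(f)=1/2$ follows.

If $\kappa_f>0$, choose an integer $k\ge2$ with $\theta_0=q(1-\frac1{2k})>1/p$. Put $k'=2k/(2k-1)$, so that $\theta_0k'=q$. The Hausdorff--Young inequality on two points states that
\[
\|a+b\,\wal_{\{d\}}\|_{L^{2k}}\le(a^{k'}+b^{k'})^{1/k'}\qquad(a,b\ge0).
\]
It is strict for small $b/a>0$, because $k'<2$ and the left side is $a(1+O(b^2/a^2))$. With $a=|\cos y|^{\theta_0}$ and $b=|\sin y|^{\theta_0}$, it gives $\Lambda_k(\theta_0)<\Lambda(q)=\kappa_f$. By continuity $\Lambda_k(\theta)<\kappa_f$ for some $\theta\in(1/p,\theta_0)$. Lemmas~\ref{lem:sum}(a) and \ref{lem:anti}(b) now give $P=1$. The median is one of $2r-1$ copies, so the same holds for it, and $\rho(f)=1/q$.
\end{proof}

\begin{remark}
The condition $\kappa_f=\kappa_f^\circ$ is automatic if $\kappa_f^\circ=0$. It also holds if $\phi$ is analytic at the local extreme values of $g$ on $\Omega$. Indeed, $\kappa(x)=\infty$ at a local extremum $x$. Any other $x$ is a limit of points of the open cube with the same value of $g$, by the intermediate value theorem, and $\lambda$ is continuous.
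\end{remark}

\begin{remark}
Let $f_s$ be $f$ with all variables after the $s$-th integrated out. Then $[f_s]_\theta\le[f]_\theta$, so \eqref{eq:stech} holds for $f_s$ uniformly in $s$. Conversely, a bound that is uniform in $s$ passes to $f$, because $f_s\to f$ in $L^2$. When Theorem~\ref{thm:single} gives equality, $1/q$ is thus the exact dimension-independent exponent of the family $(f_s)$.
\end{remark}

\begin{remark}
Let $g=\sum_jj^{-p}x_j$. If $\phi$ fails to be of Gevrey order $p$ at a single interior point of the range of $g$, then $\rho(f)=1/2$. This covers kinks, jumps and many $C^\infty$ functions. Yet every ANOVA term of $f$ is $C^\infty$, since integrating out infinitely many variables convolves $\phi$ with a smooth density. Citing \cite{gks}, Pan \cite{pan} suggests that smooth ANOVA terms may protect the convergence rate. For the CRD they do not.
\end{remark}

\begin{remark}
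The whole transition occurs within one elementary family. Let $p=2$ and $g=\sum_jj^{-2}x_j-1$. For $a>0$, let $\phi(y)=y^{-3/2}e^{-a/y}$ for $y>0$ and $\phi(y)=0$ otherwise. The Fourier transform of $\phi$ has modulus $\sqrt{\pi/a}\,e^{-\sqrt{2a|t|}}$. Away from $0$, $\phi$ is analytic, with $|\phi^{(l)}(y)|\le C2^ll!\,y^{-l-3/2}$ for $y>0$. Facts (F1) and (F2) of Appendix~\ref{app:sum}, with a cutoff at $0$, then give $\tau(0)=\sqrt{2a}$. Hence $\kappa_f=\kappa_f^\circ=\sqrt{a/2}$. As $a$ increases from $0$ to $\infty$, the exponent $\rho(f)$ increases continuously through all of $(1/2,2)$.
\end{remark}

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{as:class}, effective smoothness decides whether the MC exponent can be improved, and the median improves it whenever any algorithm can. We have not found the exact value of $\rho_\opt$ when $p_\gamma<\infty$ and $\kappa>0$. It need not equal $\rho_\med$. For holomorphic integrands with known weights $j^{-p}$, sparse grids reach exponents near $2p-1$ \cite{zs}.

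Theorem~\ref{thm:single} concerns the CRD, and its lower bound is for a fixed number of copies. A method that exploits the form $\phi\circ g$ can do better. It would be interesting to know whether the same function $\Lambda$ governs linearly scrambled Sobol' nets, and what replaces it when the limit in \eqref{eq:G2} vanishes.

\appendix

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

Only digits with $\gamma_j>0$ are considered. Put $y_d=2tb_d$. Call $d$ \emph{fine} if $y_d<1$, and let $\Sigma=\sum_{d\text{ fine}}y_d^q$. The other digits have at most $e^{H(2t)}\le\exp(2^{1/p}H(t))$ subsets. By \eqref{eq:double},
\begin{equation}\label{eq:Sigma}
(1-2^{-q})\Sigma\le\sum_j\min(1,t\gamma_j)^q=q\int_1^\infty\frac{s(yt)}{y^{q+1}}\rd y\le\frac{qH(t)}{pq-1}.
\end{equation}
Define
\[
K=\Big\{v:\prod_{d\in v\text{ fine}}y_d^{\,q-2}\le e^{4\Sigma}\varepsilon^{-2}\Big\}.
\]
The last claim of the lemma is immediate. The sum of $\prod_{d\in u}y_d^q$ over all finite sets $u$ of fine digits is at most $e^\Sigma$. For the fine part of any $v\in K$, this product is at least $(e^{4\Sigma}\varepsilon^{-2})^{-q/(2-q)}$. Therefore
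\[
\log|K|\le2^{1/p}H(t)+\frac{2+3q}{2-q}\,\Sigma+B\log(1/\varepsilon),
\]
and \eqref{eq:Sigma} gives the bound on $|K|$.

Choose $k\ge1$ with $M_kt^{-k}\le\varepsilon$. By log-convexity, $M_lt^{-l}\le1$ for $l\le k$. Put $k_*=\min(k,\Sigma)$ and $z_d=(k_*/\Sigma)y_d^{\,q-2}$, so that $\sum_{d\text{ fine}}z_dy_d^2=k_*$. Let $e_l(v)$ be the $l$-th elementary symmetric polynomial in the $z_d$, over the fine $d\in v$. For $f\in\cF$, Lemma~\ref{lem:diff} gives
\[
\sum_v\hat f(v)^2e_l(v)\le M_l^2\sum_{\substack{u\text{ fine}\\|u|=l}}\prod_{d\in u}z_db_d^2\le(M_lt^{-l})^2\frac{(k_*/4)^l}{l!}.
\]
For $l=k$ the right side is at most $\varepsilon^2$. Its sum over $l<k$ is at most $e^\Sigma$. By Markov's inequality, the sets $v$ that violate
\begin{equation}\label{eq:good}
e_k(v)<1\qquad\text{or}\qquad\sum_{l<k}e_l(v)\le e^\Sigma\varepsilon^{-2}
\end{equation}
carry total mass $\sum\hat f(v)^2\le2\varepsilon^2$. It remains to show that a set $v$ satisfying both conditions lies in $K$.

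By the first condition, fewer than $k$ fine digits of $v$ have $z_d\ge1$. By the second, the product of their $z_d$ is at most $e^\Sigma\varepsilon^{-2}$. Since $(\Sigma/k_*)^k\le e^\Sigma$, the product of their $y_d^{\,q-2}$ is at most $e^{2\Sigma}\varepsilon^{-2}$.

Fine digits with $z_d<1$ exist only if $k_*=k$. Let $W$ be the sum of $z_d$ over such digits of $v$. If $W\ge2k$, then $k!\,e_k(v)\ge W(W-1)\cdots(W-k+1)\ge k!$, contrary to \eqref{eq:good}. So $W<2k$. The sum of their $y_d^{\,q-2}$ is then at most $2\Sigma$, and the product is at most $e^{2\Sigma}$. Hence $v\in K$.

\section{Proof of Lemma~\ref{lem:osc}}\label{app:osc}

We may assume $t>0$. Since $p>1$, we have $\vartheta>1/p$. Counting digits gives, for every exponent $\theta'>1/p$ and every $y>0$,
\begin{equation}\label{eq:count}
\sum_d\min(1,b_d/y)^{\theta'}\le C_{p,\theta'}\,y^{-1/p}.
\end{equation}
In particular, $\beta:=\sum_{d\notin I_t}b_d^\vartheta\le C(t^{-1}\log t)^{\vartheta-1/p}$, which tends to zero.

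On a $t$-cell $Q$, regard $G$ as a function $G_Q$ of the digits outside $I_t$. Write
\[
G_Q=a_0+\sum_{d\notin I_t}a_d\wal_{\{d\}}+R,
\]
where $R$ contains the terms with $|v|\ge2$. In \eqref{eq:diff} the point $\xi$ stays in $Q$. Hence $|\hat G_Q(v)|\le C^{|v|+1}|v|!\prod_{d\in v}b_d$. Also, for $d=(j,\ell)$,
\begin{equation}\label{eq:ad}
|a_d|=2^{-\ell-1}|\partial_jG(\xi_d)|\qquad\text{for some }\xi_d\in Q.
\end{equation}
For large $t$,
\[
[tR]_\vartheta^\vartheta\le t^\vartheta\sum_{l\ge2}(C^{l+1}l!)^\vartheta\frac{\beta^l}{l!}\le Ct^\vartheta\beta^2\le Ct^{2/p-\vartheta}\log^2t=o(t^{1/p}).
\]
Summing over the cells for one large $t$ shows $[G]_\vartheta<\infty$.

For real $h$ with $[h]_\vartheta<\infty$, we have $e^{\ii h}=\prod_v(\cos\hat h(v)+\ii\sin\hat h(v)\wal_v)$. By \eqref{eq:norm}, $[e^{\ii h}]_\vartheta^\vartheta\le\exp([h]_\vartheta^\vartheta)$. Thus $[e^{\ii tG}]_\vartheta$ is finite for every $t$, and $[e^{\pm\ii tR}]_\vartheta\le\exp(o(t^{1/p}))$.

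By \eqref{eq:norm}, multiplication by $e^{\ii tR}$ changes $\log[\,\cdot\,]_{\theta,k}$ by $o(t^{1/p})$, in either direction. The function $\one_Q$ depends only on the digits in $I_t$, and $|\log[\one_Q]_{\theta,k}|\le C|I_t|=o(t^{1/p})$. The exponential of the linear part is a product over single digits. Therefore, uniformly in $Q$,
\[
\log[\one_Qe^{\ii tG}]_{\theta,k}=\sum_{d\notin I_t}F_{\theta,k}(ta_d)+o(t^{1/p}).
\]
For (a), the digits with $j\le j_0$ contribute $O(\log t)$. The others contribute at most $C(\eta t)^{1/p}$, by \eqref{eq:ad} and \eqref{eq:count}.

For (b), compactness of $\Omega$ and continuity of $\lambda$ allow us to consider a sequence of cells shrinking to a point $x$. Set $a_d=0$ for $d\in I_t$. Then
\[
t^{-1/p}\sum_dF_{\theta,k}(ta_d)=\sum_{\ell\ge1}\int_0^\infty F_{\theta,k}\big(t\,a_{(\lceil zt^{1/p}\rceil,\ell)}\big)\rd z .
\]
For fixed $z$ and $\ell$, the digit $(\lceil zt^{1/p}\rceil,\ell)$ eventually lies outside $I_t$. By \eqref{eq:ad} and the uniform convergence in \eqref{eq:G2}, the integrand tends to $F_{\theta,k}(\lambda(x)2^{-\ell-1}z^{-p})$. It is dominated by $C\min(1,2^{-\ell}z^{-p})^\theta$, whose integral is $C2^{-\ell/p}$. The limit is therefore
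\[
\sum_{\ell\ge1}(\lambda(x)2^{-\ell-1})^{1/p}\int_0^\infty F_{\theta,k}(z^{-p})\rd z=p\lambda(x)^{1/p}\Lambda_k(\theta).
\]

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Fix $\sigma\in(1,p)$. By a \emph{cutoff} at $y_0$ we mean a compactly supported $\chi$ that equals $1$ near $y_0$ and satisfies $|\chi^{(l)}|\le C^{l+1}(l!)^\sigma$. Cutoffs with arbitrarily small support exist \cite[Sections 1.3--1.4]{hor}. Write $\tilde h(t)=\int h(y)e^{-\ii ty}\rd y$. We use two standard facts.
\begin{enumerate}
\item[(F1)] If $0<\tau<\tau(y_0)$ and the cutoff has small enough support, then $|\widetilde{\chi\phi}(t)|\le Ce^{-\tau|t|^{1/p}}$.
\item[(F2)] If $h\in L^1$ equals $\phi$ near $y_0$ and $|\tilde h(t)|\le Ce^{-\tau|t|^{1/p}}$, then $\tau(y_0)\ge\tau$.
\end{enumerate}
For (F1), Leibniz' rule shows that multiplication by $\chi$ preserves \eqref{eq:gev}, up to the constant $C$. This uses $\binom li(i!)^\sigma((l-i)!)^p\le(l!)^p(i!)^{\sigma-p}$. Then integrate by parts $l$ times and use $\inf_ll!\,z^{-l}=e^{-z(1+o(1))}$. Fact (F2) follows from Fourier inversion and $\sup_{t>0}t^le^{-\tau t^{1/p}}\le(p/\tau)^{pl}(l!)^p$.

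\medskip\noindent\emph{Part (a).}
Fix $x\in\Omega$. Choose $\tau'$ and $\tau''$ with
\[
p\lambda(x)^{1/p}\max(\Lambda_k(\theta),0)<\tau''<\tau'<\tau(g(x)).
\]
By (F1) and periodization, $\phi(y)=\sum_{t\in\mathbb Z}c_te^{\ii ty}$ almost everywhere near $g(x)$, with $|c_t|\le Ce^{-\tau'|t|^{1/p}}$. Take a neighborhood of $x$ on which this expansion applies to $\phi\circ g$ and $p\lambda^{1/p}\Lambda_k(\theta)\le\tau''$.

By compactness, for some $t_0$ every $t_0$-cell $U$ lies in one of these neighborhoods. For $|t|\ge t_0$, the cell $U$ is a union of $\exp(o(|t|^{1/p}))$ $t$-cells. Lemma~\ref{lem:osc}(b) and \eqref{eq:norm} give $[\one_Ue^{\ii tg}]_{\theta,k}\le\exp((\tau''+o(1))|t|^{1/p})$, and this quantity is finite for every $t$. Hence
\[
[\one_Uf]_{\theta,k}^\vartheta\le\sum_{t\in\mathbb Z}|c_t|^\vartheta[\one_Ue^{\ii tg}]_{\theta,k}^\vartheta<\infty .
\]
Summing over the finitely many cells $U$ proves (a). In particular, $[\chi\circ g]_\vartheta<\infty$ for every cutoff $\chi$, since a cutoff has $\tau\equiv\infty$.

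\medskip\noindent\emph{Part (b).}
Fix $x\in(0,1)^\N$ and $j$ with $\partial_jg(x)\ne0$. Write points as $z=(z_j,z')$. Let $g^*(z)=g(x_j,z')$. It satisfies Assumption~\ref{as:g}, with the same value $\lambda(x)$ at $x$.

Let $\eta>0$. Choose a closed interval $U_j$ with dyadic endpoints and length at most $\eta$, with $x_j$ in its interior, on which $\partial_jg(\cdot,x')\ne0$. Then choose a closed box $U'\ni x'$, defined by finitely many leading digits, so small that
\begin{itemize}
\item $\partial_jg\ne0$ on $U=U_j\times U'$, and
\item the intervals $g(U_j,z')$, $z'\in U'$, contain a common neighborhood of $g(x)$.
\end{itemize}
Let $\chi$ be a cutoff at $g(x)$ supported in that neighborhood. The substitution $y=g(z_j,z')$ gives
\begin{equation}\label{eq:extract}
\int_0^1f\cdot(\chi\circ g)\cdot\partial_jg\cdot\one_Ue^{\ii t(g^*-g)}\rd z_j=\pm\widetilde{\chi\phi}(t)\,\one_{U'}e^{\ii tg^*}.
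\end{equation}
We compare the two sides in $[\,\cdot\,]_\theta$.

Integration over $z_j$ only deletes Walsh coefficients. Both $\partial_jg$ and $g^*-g$ satisfy \eqref{eq:G1}, with a larger constant. On $U$ we have $|\partial_i(g^*-g)|\le C\eta\, i^{-p}$ for $i\ne j$. For large $|t|$, $U$ is a union of $t$-cells. By \eqref{eq:norm} and Lemma~\ref{lem:osc}(a), the size of the left side of \eqref{eq:extract} is at most
\[
[f]_\theta[\chi\circ g]_\vartheta[\partial_jg]_\vartheta[\one_Ue^{\ii t(g^*-g)}]_\vartheta\le\exp\big((C\eta^{1/p}+o(1))|t|^{1/p}\big),
\]
where $C$ does not depend on $\eta$.

For the right side, take a $t$-cell $Q$ with $x\in Q\subseteq[0,1]\times U'$. By \eqref{eq:norm} and Lemma~\ref{lem:osc}(b),
\[
[\one_{U'}e^{\ii tg^*}]_\theta\ge\frac{[\one_Qe^{\ii tg^*}]_\theta}{[\one_Q]_\vartheta}=\exp\big((p\lambda(x)^{1/p}\Lambda(\theta)+o(1))|t|^{1/p}\big).
\]
These two estimates bound $|\widetilde{\chi\phi}(t)|$. By (F2), $\tau(g(x))\ge p\lambda(x)^{1/p}\Lambda(\theta)-C\eta^{1/p}$. Letting $\eta\to0$ gives $\kappa(x)\ge\Lambda(\theta)$.

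\section{Proof of Lemma~\ref{lem:anti}}\label{app:anti}

Let $c_1\ge c_2\ge\cdots$ be the moduli of the nonzero coefficients $\hat f(v)$ with $v\ne\emptyset$. We use $\E X(h)^2\le\|h\|_{L^2}^2/n$, with equality when $h$ has mean zero.

\medskip\noindent\emph{Part (a).}
Let $\sigma_N^2=\sum_{l>N}c_l^2$. Fix a large power of two $L$, a number $\eta\in(0,1/2)$, and $0<\varepsilon<\min(1/4,2\rho-1)$. Since $q=2$ and $Nc_{2N}^2\le\sigma_N^2$, the sequence $N^\varepsilon\sigma_N^2$ is unbounded along powers of two. Its record values give arbitrarily large powers of two $N$ for which $\sigma=\sigma_N$ satisfies
\[
\sigma^2\ge N^{-\varepsilon},\qquad\sigma_{N/2^l}^2\le2^{l\varepsilon}\sigma^2\quad(0\le l\le\log_2N).
\]
Take $n=N/L$. Write $f-\mu=f_1+f_2+h$, where $f_1$ contains the largest $n/L$ terms and $f_1+f_2$ contains the largest $N$. Then
\begin{equation}\label{eq:f12}
\Pr(X(f_1)\ne0)\le\frac1L,\qquad\Pr\Big(|X(f_2)|>\frac{\eta\sigma}{\sqrt n}\Big)\le\frac{L^{2\varepsilon}-1}{\eta^2}.
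\end{equation}

We bound the fourth moment of $X(h)$. Only quadruples of nonempty sets with zero sum contribute, each with weight $n^{-\text{rank}}$. Those of rank one have four equal members. Those of rank two consist of two different pairs. The rest have rank three. With $A_4=\sum_v\hat h(v)^4$,
\begin{align*}
\E X(h)^4&=\frac{A_4}n+\frac{3(\sigma^4-A_4)}{n^2}+\frac{\|h\|_{L^4}^4-A_4-3(\sigma^4-A_4)}{n^3}\\
&\le\frac{A_4}n+\frac{3\sigma^4}{n^2}+\frac{\|h\|_{L^4}^4}{n^3}.
\end{align*}
This holds for Walsh polynomials and extends to $h$ by approximation in $L^4$.

Since $c_N^2N/2\le\sigma_{N/2}^2-\sigma^2\le\sigma^2$, we have $A_4\le2\sigma^4/N$. A Walsh polynomial with $J$ terms has $L^4$ norm at most $J^{1/4}$ times its $L^2$ norm. Applying this to the dyadic blocks of terms in $f_1+f_2$ gives
\[
\|h\|_{L^4}\le3\|f\|_\infty+\sum_{l\ge1}(N2^{-l})^{1/4}(2^{l\varepsilon}-1)^{1/2}\sigma\le(C\sqrt\varepsilon+o(1))N^{1/4}\sigma .
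\]
The Paley--Zygmund inequality now yields
\[
\Pr\Big(|X(h)|>\frac{2\eta\sigma}{\sqrt n}\Big)\ge\frac{(1-4\eta^2)^2}{3+2/L+CL\varepsilon^2+o(1)}.
\]
For large $N$ we have $\eta\sigma/\sqrt n>n^{-\rho}$. Combine the last bound with \eqref{eq:f12}. Letting $\varepsilon\to0$, then $L\to\infty$ and $\eta\to0$, gives $P\ge1/3$.

\medskip\noindent\emph{Part (b).}
Choose $1/2<\rho_1<1/q<\rho_2<\rho$ with $2k\theta\rho_2<2k-1$. By the definition of $q$, we have $c_NN^{\rho_1}\to0$, and $c_{N_0}\ge N_0^{-\rho_2}$ for infinitely many $N_0$. For such an $N_0$, let $N\ge N_0$ maximize $c_NN^{\rho_1}$. Then
\[
c_N\ge N^{-\rho_2},\qquad c_l\le c_N(N/l)^{\rho_1}\quad(l\ge N).
\]
Fix a large $L$ and $\eta\in(0,1)$, and let $n$ be the power of two with $L\le N/n<2L$. Let $V=\{v\ne\emptyset:|\hat f(v)|\ge\eta c_N\}$, so that $N\le|V|\le\eta^{-1/\rho_1}N$. The terms of \eqref{eq:err} outside $V$ have variance at most
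\begin{equation}\label{eq:rest}
\frac{c_N^2}{n}\sum_{l>N}\min\{\eta^2,(N/l)^{2\rho_1}\}\le CL\eta^{2-1/\rho_1}c_N^2 .
\end{equation}

Call $v\in V$ a \emph{hit} if $Z(v)=1$. We show that the hits are linearly independent with probability $1-o(1)$. Let $W=\sum_{v\in V}\wal_v$. Then $\int W^2=|V|$, and monotonicity gives
\[
\int W^{2k}\le(\eta c_N)^{-2k\theta}[f]_{\theta,k}^{2k\theta}=o(N^{2k-1}).
\]
By H\"older's inequality, $\int|W|^3=o(N^2)$. For $l\ge3$, the number of $l$-subsets of $V$ with zero sum is at most $\int W^l/l!\le|V|^{l-3}\int|W|^3/l!$. A minimal dependent subset has $l\ge3$ members, zero sum and rank $l-1$. The probability that the hits contain one is therefore at most
\[
\frac{\int|W|^3}{n^2}\sum_{l\ge3}\frac{(|V|/n)^{l-3}}{l!}=o(1).
\]

The $Z(v)$ are pairwise independent. By Chebyshev's inequality, with probability at least $1-4/L$, at least $L/2$ hits have $|\hat f(v)|\ge c_N$. Condition on matrices for which this holds and the hits are linearly independent. The signs $S(v)$ of the hits are then independent and uniform. Erd\H{o}s' Littlewood--Offord bound \cite{erdos} states that a sum of $J$ such signs, with coefficients of modulus at least $c_N$, lies in a given interval of length $4c_N$ with probability $O(J^{-1/2})$. Together with \eqref{eq:rest}, this gives
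\[
\Pr(|X(f)|\le c_N)\le CL^{-1/2}+4/L+CL\eta^{2-1/\rho_1}+o(1).
\]
For large $N$ we have $c_N\ge(2Ln)^{-\rho_2}>n^{-\rho}$. Letting $\eta\to0$ and then $L\to\infty$ gives $P=1$.

\end{document}
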